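\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand\bzero{\mathbf{0}}
\newcommand\ba{\mathbf{a}}
\newcommand\bef{\mathbf{f}}
\newcommand\bg{\mathbf{g}}
\newcommand\bh{\mathbf{h}}
\newcommand\bp{\mathbf{p}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bF{\mathbf{F}}
\newcommand\bG{\mathbf{G}}
\newcommand\bI{\mathbf{I}}
\newcommand\bQ{\mathbf{Q}}
\newcommand\bX{\mathbf{X}}
\newcommand\bPi{\boldsymbol{\Pi}}
\newcommand\bgamma{\boldsymbol{\gamma}}
\newcommand\blambda{\boldsymbol{\lambda}}
\newcommand\btheta{\boldsymbol{\theta}}
\newcommand\mcA{\mathcal{A}}
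\newcommand\mcB{\mathcal{B}}
\newcommand\mcC{\mathcal{C}}
\newcommand\mcD{\mathcal{D}}
\newcommand\mcE{\mathcal{E}}
\newcommand\mcF{\mathcal{F}}
\newcommand\mcH{\mathcal{H}}
\newcommand\mcN{\mathcal{N}}
\newcommand\mcP{\mathcal{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\RR{\mathbb{R}}

\begin{document}

\title{How Many Evaluations Does a Constrained VQE Need?\\
Sharp Limits for Black-Box Gaussian LPs over the Probability Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The variational quantum eigensolver with constraints (VQEC) has been proposed for exponentially large linear programs (LPs) over the probability simplex, and has been tested on LPs with independent Gaussian coefficients. This work determines how far that application can be improved. We consider any solver that accesses the coefficients only through expectation values. The circuits and the optimizer are arbitrary, and each evaluation returns the cost and all $M$ constraint values exactly. Suppose the target cost is $-u$, where $u\to\infty$, $M\to\infty$, and $\ln M=o(u^2)$. If the LP has sufficiently many variables, then $(1+o(1))\sqrt{2\pi}\,Me^{u^2/2}/(eu)$ evaluations are necessary and sufficient to find a feasible point meeting the target with probability tending to one. Hence, the number of evaluations grows linearly with the number of constraints, although all constraints are measured simultaneously. The corresponding number of single measurement shots is larger by the factor $u^2/2$, so that $T$ exact evaluations are worth only $(1+o(1))T\ln T$ shots. For an LP with $N$ variables and $N^{o(1)}$ constraints, the best relative cost error attainable with $N^\beta$ evaluations, $0<\beta\le1$, is $1-\sqrt{\beta}+o(1)$. The lower bound combines a martingale identity for adaptive linear measurements with a Gaussian comparison inequality. It is matched by a pooled screening algorithm.
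\end{abstract}

\maketitle

\section{Introduction}

Variational quantum approaches (VQAs) represent an exponentially long decision vector by the state of a parameterized circuit. A classical optimizer tunes the circuit while observing only a few expectation values per run. The variational quantum eigensolver (VQE)~\cite{peruzzo} is the standard example. Since the decision vector is never written down, VQAs are natural candidates for problems that are too large for classical solvers. Whether they can solve such a problem depends on what the circuit can represent, and also on what the expectation values reveal.

Le and Kekatos~\cite{vqec} extended VQE to constrained problems through a primal-dual method termed VQEC. One of their applications is a linear program (LP) over the probability simplex whose coefficients have no structure. They test VQEC on independent standard normal coefficients with $256$ variables and three constraints, and observe a relative cost error of about $10\%$. They suggest that a richer circuit may reduce this error. They also point out that an iteration of VQEC needs about as many circuit runs as one of VQE, because all observables are measured together. This raises two questions. How much could better circuits, better optimizers, or more accurate measurements gain on such LPs? And are constraints still free when the entire run is counted?

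Known limitations of VQAs do not settle these questions. Training is NP-hard in the worst case~\cite{bittel}, but that result concerns other instances. Barren plateaus~\cite{mcclean} and oracle lower bounds~\cite{harrow,anschuetz} rely on measurements having finite precision. Such bounds can collapse once expectation values are exact. For example, a hidden parity that resists statistical queries is revealed by a linear number of exponentially precise ones~\cite{dunjko}.

For diagonal observables, an exact expectation value is a noiseless linear measurement of the coefficients. The closest earlier work is therefore on adaptive sensing. Reference~\cite{arias} limits the benefit of adaptivity when every measurement carries fresh noise. References~\cite{ipw,pw} give upper and lower bounds for locating planted large entries from noiseless adaptive measurements. In a random LP nothing is planted, and a feasible solution must combine many entries whose constraint coefficients balance each other. When all coefficients are known, the thresholds of random linear and conic programs follow from Gaussian comparison or integral geometry~\cite{gordon,toh,almt}. These tools do not apply directly to entries selected adaptively by a solver. We are not aware of an earlier bound for adaptive solvers that captures either the dependence on the number of constraints or the leading constant.

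Our algorithm borrows two classical ideas. The first is to search for a rare item by sequential tests that abandon a candidate as soon as it looks worse than a fresh one~\cite{zigangirov,lai,malloy}; reference~\cite{geng} combines such tests with pooled observations. The second is to arrange the pools as the lines of a multidimensional array, as in the iterated product codes of Elias~\cite{elias}.

\subsection{Contributions}
All results concern LPs with independent standard normal coefficients, and solvers that access these coefficients only through expectation values or shots. The contribution is on four fronts:

\emph{c1)} Section~\ref{sec:algorithm} formalizes this access model, which includes VQEC with any data-independent ansatz. It also develops a pooled screening algorithm that finds entries of cost about $-u$ at a rate $u^2/2$ times higher than sampling, asymptotically in $u$.

\emph{c2)} Section~\ref{sec:analysis} shows that no solver improves on the factor $u^2/2$, whatever the numbers of variables and constraints (Theorem~\ref{th:anyM}).

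\emph{c3)} The main result (Theorem~\ref{th:main}) gives the optimal number of evaluations, including its leading constant, when the number of constraints $M$ grows with $\ln M=o(u^2)$. This number is linear in $M$. Theorem~\ref{th:shots} gives its counterpart for shots.

\emph{c4)} Section~\ref{sec:implications} derives the optimal tradeoff between evaluations and relative cost error, and relates it to the tests of~\cite{vqec}.

Section~\ref{sec:conclusions} concludes with open directions. All proofs are in the Appendix.

Regarding \emph{notation}, boldface lower- and upper-case letters are vectors and matrices, and $[\cdot]_+$ is the entrywise positive part. Vector $\bp_{\mcA}$ agrees with $\bp$ on the index set $\mcA$ and is zero elsewhere. PMF stands for probability mass function, and w.h.p.\ means with probability $1-o(1)$. Constants $C$ and $c$ may change from line to line.

\section{Proposed Algorithm}\label{sec:algorithm}
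Let $\mcP$ be the probability simplex in $\RR^N$, where $N=2^n$ for a circuit on $n$ qubits. Given $\bef_0\in\RR^N$ and $\bF\in\RR^{N\times M}$, consider the LP
\begin{align}\label{eq:lp}
P^*:=\min_{\bp\in\mcP}~&~\bef_0^\top\bp\\
\mathrm{s.to}~&~\bF^\top\bp\le\bzero.\nonumber
\end{align}
The data follow setup \emph{S3)} of~\cite{vqec}, for general $N$ and $M$.

\begin{assumption}\label{as:data}
The entries of $\bef_0$ and $\bF$ are independent standard normal variables.
\end{assumption}

\begin{assumption}\label{as:access}
The solver accesses the data only through \emph{evaluations}. In an evaluation, it selects $\bp\in\mcP$ as a measurable and possibly randomized function of the earlier answers. It then receives the $M+1$ real numbers $(\bef_0^\top\bp,\bF^\top\bp)$ exactly. After at most $T$ evaluations, it outputs a PMF.
\end{assumption}

Running a circuit with output PMF $\bp(\btheta)$ for infinitely many shots is one evaluation. With $P$ circuit parameters, an iteration of VQEC with exact gradients thus consists of $2P+2$ evaluations. A single \emph{shot} returns an index $k$, after which the $k$-th entries of $\bef_0$ and of all constraint vectors are read. This is an evaluation at a corner of $\mcP$, so VQEC with finitely many shots is covered too. No limit is placed on circuit size or on classical computation.

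A solver \emph{reaches level $u$} if its output satisfies
\[\bF^\top\bp\le\bzero\quad\text{and}\quad\bef_0^\top\bp\le-u.\]
It is convenient to define
\begin{equation}\label{eq:zy}
\bz:=-\bef_0,\quad y_k:=u(z_k-u),\quad q:=\frac{e^{-u^2/2}}{u\sqrt{2\pi}}.
\end{equation}
The cost requirement then reads $\by^\top\bp\ge0$. The density of $y_k$ is $qe^{-y}e^{-y^2/(2u^2)}$, so the useful entries form a fraction of order $q$ of all entries.

Reading entries one at a time spends a full evaluation on each useless entry. \emph{Pooled screening} discards most of them at a fraction of that price. It has parameters $\Delta,\epsilon\in(0,1/4)$ and an integer $R$. Consider a random walk that starts at zero and has $\mcN(-\Delta/2,\Delta)$ steps. Let $\nu\ge1$ be the first step at which it is non-positive, and set $\pi_i:=\Pr(\nu\ge i)$.

A \emph{block} is a set of $B=m_1\cdots m_{R+1}$ entries, arranged as an array with side lengths
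\[m_i:=\left\lceil\frac{u^2}{\Delta\pi_i}\right\rceil,\quad i=1:R\]
and with $m_{R+1}$ the power of two in $[u^2/\epsilon,2u^2/\epsilon)$. Initially, all entries are \emph{live} and have score zero. The \emph{centered sum} of a fixed set of entries is the sum of $z_k$ over its live members, minus the unconditional mean of that sum. The mean does not depend on the data. A centered sum therefore costs one evaluation, at the uniform PMF over the live members. The algorithm has three steps.

\emph{s1)} In round $i=1:R$, find the centered sum $\Sigma$ of every line of the array along axis $i$. Add $\Delta(\Sigma/u-1/2)$ to the score of each live entry of that line. Entries whose score becomes non-positive cease to be live.

\emph{s2)} Find the centered sum of every line along axis $R+1$. Whenever a segment of length at least two has centered sum at least $u/2$, find the centered sums of its two halves, and continue recursively. A live entry is \emph{selected} if the recursion reaches it. Its $M+1$ coefficients are then known.

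\emph{s3)} After processing a prescribed number of disjoint blocks, solve \eqref{eq:lp} classically over the selected entries. If the budget runs out or this LP is infeasible, output any PMF.

\begin{lemma}\label{le:screen}
Under Assumption~\ref{as:data}, for every $\delta\in(0,1)$ there exist $\Delta,\epsilon,R$, and $\rho>0$ such that the following hold for all large $u$.

(a) The expected number of evaluations per block is at most $(2+\delta)\rho B/u^2$.

(b) Given $z_k=z$ with $|z-u|\le1$, entry $k$ is selected with probability between $(1-\delta)\rho$ and $(1+\delta)\rho$.
\end{lemma}

By Lemma~\ref{le:screen}, a budget of $T$ evaluations uncovers almost as many useful entries as reading $Tu^2/2$ entries. The next section shows that this cannot be improved.

\section{Performance Analysis}\label{sec:analysis}
We first quantify what a solver knows about each entry. By conditioning on its random choices, we may take the solver to be deterministic. By appending unused entries, we may take $N$ larger than the number of evaluations. A query that lies in the span of earlier ones has a known answer, and can be replaced by one that does not.

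Gram--Schmidt turns the queries into orthonormal vectors $\bv_1,\ldots,\bv_T$. Vector $\bv_t$ is determined by the history $\mcF_{t-1}$ of the first $t-1$ answers. Define
\[\bPi^t:=\sum_{j\le t}\bv_j\bv_j^\top,\quad\bx^t:=\bPi^t\bz,\quad\tau_k^t:=\Pi^t_{kk}.\]
By induction and rotational invariance, given $\mcF_t$, vector $\bz$ is Gaussian with mean $\bx^t$ and covariance $\bI-\bPi^t$. The same holds, independently, for each column of $\bF$.

We call $\tau_k^t$ the \emph{exposure} of entry $k$. Exposures sum to $t$. For $s\in(0,1)$, let
\begin{align*}
\sigma_k(s)&:=\max\{t\le T:\tau_k^t\le s\}\\
\mcE(s)&:=\{k:\tau_k^T>s\}.
\end{align*}
Then $|\mcE(s)|\le T/s$. Because $\tau_k^{t+1}$ is determined by $\mcF_t$, the time $\sigma_k(s)$ is a stopping time, and at that time it is known whether $k\in\mcE(s)$.

\begin{lemma}\label{le:budget}
Adopt Assumptions~\ref{as:data} and~\ref{as:access}, and define $\psi(L):=L-1-\ln L\ge0$.

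(a) For $\mu\in\RR$, let $L_k^t:=\exp(\mu x_k^t-\mu^2\tau_k^t/2)$. For any stopping times $\sigma_k\le T$,
\begin{equation}\label{eq:budget}
\sum_k\EE\,\psi(L_k^{\sigma_k})\le\frac{\mu^2T}{2}.
\end{equation}

(b) For $b>0$ and $s\in(0,1]$, the expected number of entries with $\tau_k^t\le s$ and $x_k^t\ge b\sqrt s$ at some $t\le T$ is at most
\[\frac{b^2T}{2s\,\psi(e^{b^2/2})}.\]
The same holds if $\bz$ is replaced by a column of $\pm\bF$.

(c) For $s\le1/2$ and every measurable $h\ge0$,
\begin{equation}\label{eq:intensity}
\EE\sum_{k\in\mcE(s)}h(y_k)\le K(s)\int h(y)e^{-y}\,dy
\end{equation}
where, for constants $C_\eta$ depending only on $\eta$,
\[K(s):=\frac{qT}{\sqrt{1-s}}\,\inf_{0<\eta\le1}\left[(1+\eta)\frac{u^2}{2}+\frac{C_\eta}{s}\right].\]
\end{lemma}

If $s\to0$ and $su^2\to\infty$, then $K(s)=(1+o(1))qTu^2/2$. On average, the exposed entries are thus no better than $Tu^2/2$ independent samples. This gives the first result.

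\begin{theorem}\label{th:anyM}
Under Assumptions~\ref{as:data} and~\ref{as:access}, let $\bp$ be the output of any solver.

(a) For all $N$, $M\ge0$, and $u>0$,
\[\Pr(\bef_0^\top\bp\le-u)\le\frac{(T+1)u^2}{2e^{u^2/2}-2-u^2}.\]

(b) As $u\to\infty$, uniformly in $N$, $M$, and $T$,
\[\Pr(\bef_0^\top\bp\le-u)\le qTu^2/2+o(1).\]

(c) Conversely, let $M$ be fixed, $u\to\infty$, $N\ge u^3T$, and $qTu^2/2\to\kappa\in(0,\infty)$. Pooled screening with suitable parameters reaches level $u$ with probability at least $1-\exp(-2^{-M}\kappa)-o(1)$.
\end{theorem}

For fixed $M$, a constant success probability therefore takes $\Theta(1/(qu^2))$ evaluations. Parts (a) and (b) ignore feasibility. To measure its price, we let $M$ grow.

\begin{assumption}\label{as:regime}
The level and the number of constraints satisfy $u\to\infty$, $M\to\infty$, and $\ln M=o(u^2)$.
\end{assumption}

When $u$ is a fixed fraction of $\sqrt{2\ln N}$, this allows any growing $M=2^{o(n)}$.

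\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:data}--\ref{as:regime}, define
\begin{equation}\label{eq:Tstar}
T^*:=\frac{M}{e\,qu^2}=\frac{\sqrt{2\pi}}{e}\cdot\frac{Me^{u^2/2}}{u}.
\end{equation}

(a) For every $N$, any solver making at most $T$ evaluations reaches level $u$ with probability at most $T/T^*+o(1)$.

(b) If $N\ge u^3T^*$, then for every fixed $\delta>0$, pooled screening reaches level $u$ w.h.p.\ within $(1+\delta)T^*$ evaluations.
\end{theorem}

The difficulty in (a) is that the solver sees constraint values while it searches, so the rows of $\bF$ that it ends up using are not independent Gaussian vectors. The proof rests on the following observation. By the time an entry has reached a small exposure, the solver cannot yet tell whether that entry is useful. Consequently, it cannot make the useful entries share their early measurements. Their rows can then be coupled to a Gaussian matrix, up to errors too small to affect feasibility.

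\begin{remark}\label{re:tolerance}
Theorem~\ref{th:main}(a) remains valid if feasibility is relaxed to $\|[\bF^\top\bp]_+\|_2\le\zeta$ for any tolerance $\zeta\to0$.
\end{remark}

For comparison, consider solvers that use only shots. Here adaptivity plays no role, and the threshold follows from a direct Gaussian comparison in the style of~\cite{gordon,toh}.

\begin{theorem}\label{th:shots}
Under Assumptions~\ref{as:data}--\ref{as:regime}, define $S^*:=M/(2eq)$. A solver restricted to a total of $S$ shots reaches level $u$ with probability at most $S/S^*+o(1)$. For fixed $\delta>0$ and $N\ge(1+\delta)S^*$, reading $\lfloor(1+\delta)S^*\rfloor$ distinct entries and solving \eqref{eq:lp} over them reaches level $u$ w.h.p.
\end{theorem}

Since $u^2/2=(1+o(1))\ln T^*$, the two theorems give
\begin{equation}\label{eq:exchange}
S^*=(1+o(1))\,T^*\ln T^*.
\end{equation}

\section{Implications for VQEC}\label{sec:implications}
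Reference~\cite{vqec} reports performance through the relative cost error $|(\bef_0^\top\bp-P^*)/P^*|$. Its optimal value for a given budget follows.

\begin{corollary}\label{co:error}
Adopt Assumptions~\ref{as:data} and~\ref{as:access}. Let $N\to\infty$, $M\le N^{o(1)}$, and fix $\beta\in(0,1]$. Any solver making at most $N^\beta$ evaluations has relative cost error at least $1-\sqrt\beta-o(1)$ w.h.p. Reading $\lfloor N^\beta\rfloor$ entries yields a feasible PMF with error at most $1-\sqrt\beta+o(1)$ w.h.p.
\end{corollary}

Three consequences are worth noting.

\emph{Richer circuits.} Maintaining a $10\%$ error as $N$ grows takes $N^{0.81-o(1)}$ evaluations. With a budget polynomial in $n$, the error tends to $100\%$. This holds even for a circuit that can produce every PMF, for which the variational problem has no duality gap and no optimality gap. There is no conflict with the test in~\cite{vqec}. With $24$ parameters and $150$ shots per circuit, one iteration there takes $7{,}500$ shots on an LP with only $256$ entries.

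\emph{More accurate measurements.} By \eqref{eq:exchange}, replacing every shot with an exact expectation value reduces the optimal count only by a logarithmic factor.

\emph{Simultaneous measurement of constraints.} The quantum cost of one VQEC iteration does not depend on $M$, as stated in~\cite[Remark~1]{vqec}. Under Assumption~\ref{as:regime}, this property cannot be extended to the entire run by any solver. At the same level $u$ and any fixed success probability, Theorems~\ref{th:anyM}(c) and~\ref{th:main} show that $M$ constraints multiply the number of evaluations by $\Theta(M)$.

\begin{remark}\label{re:scope}
Assumption~\ref{as:access} excludes circuits that query the coefficients coherently, as in quantum minimum finding~\cite{durr}. Assumption~\ref{as:data} excludes structured observables, such as the quadratic ones also studied in~\cite{vqec}. No claim is made about either setting.
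\end{remark}

\section{Conclusions}\label{sec:conclusions}
This work has determined how many expectation values are needed to solve Gaussian LPs over the probability simplex to a given level. When the number of constraints grows with $\ln M=o(u^2)$, the answer is known with its leading constant. In that regime: \emph{i)} the count is exponential in the squared level; \emph{ii)} it is linear in the number of constraints; and \emph{iii)} exact measurements save only a logarithmic factor over shots.

Several directions remain open: \emph{d1)} Theorem~\ref{th:main}(a) bounds the success probability by $T/T^*+o(1)$, and we have not shown that it tends to zero at a fixed fraction of $T^*$; \emph{d2)} For fixed $M$, only the order of the complexity has been found, and for $\ln M$ of order $u^2$ or larger, its dependence on $M$ is not determined here; \emph{d3)} It would be interesting to know whether the factor $M$ persists under coherent access to the data.

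\begin{thebibliography}{99}
\bibitem{peruzzo} A. Peruzzo \emph{et al.}, A variational eigenvalue solver on a photonic quantum processor, Nat. Commun. \textbf{5}, 4213 (2014).
\bibitem{vqec} T. V. Le and V. Kekatos, Variational quantum eigensolver with constraints (VQEC): Solving constrained optimization problems via VQE, arXiv:2311.08502.
\bibitem{bittel} L. Bittel and M. Kliesch, Training variational quantum algorithms is NP-hard, Phys. Rev. Lett. \textbf{127}, 120502 (2021).
\bibitem{mcclean} J. R. McClean \emph{et al.}, Barren plateaus in quantum neural network training landscapes, Nat. Commun. \textbf{9}, 4812 (2018).
\bibitem{harrow} A. W. Harrow and J. C. Napp, Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms, Phys. Rev. Lett. \textbf{126}, 140502 (2021).
\bibitem{anschuetz} E. R. Anschuetz and B. T. Kiani, Quantum variational algorithms are swamped with traps, Nat. Commun. \textbf{13}, 7760 (2022).
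\bibitem{dunjko} V. Dunjko, On benchmarking quantum algorithms without quantum computers, arXiv:2612.01736, App.~A.3.
\bibitem{arias} E. Arias-Castro, E. J. Cand\`es, and M. A. Davenport, On the fundamental limits of adaptive sensing, IEEE Trans. Inf. Theory \textbf{59}, 472 (2013).
\bibitem{ipw} P. Indyk, E. Price, and D. P. Woodruff, On the power of adaptivity in sparse recovery, in \emph{Proc. FOCS} (2011).
\bibitem{pw} E. Price and D. P. Woodruff, Lower bounds for adaptive sparse recovery, in \emph{Proc. SODA} (2013).
\bibitem{gordon} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$, Lecture Notes in Math. \textbf{1317}, 84 (1988).
\bibitem{toh} C. Thrampoulidis, S. Oymak, and B. Hassibi, Regularized linear regression: A precise analysis of the estimation error, in \emph{Proc. COLT} (2015).
\bibitem{almt} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, Living on the edge: Phase transitions in convex programs with random data, Inf. Inference \textbf{3}, 224 (2014).
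\bibitem{zigangirov} K. Sh. Zigangirov, On a problem in optimal scanning, Theory Probab. Appl. \textbf{11}, 294 (1966).
\bibitem{lai} L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, Quickest search over multiple sequences, IEEE Trans. Inf. Theory \textbf{57}, 5375 (2011).
\bibitem{malloy} M. L. Malloy, G. Tang, and R. D. Nowak, The sample complexity of search over multiple populations, IEEE Trans. Inf. Theory \textbf{59}, 5039 (2013).
\bibitem{geng} J. Geng, W. Xu, and L. Lai, Quickest search over multiple sequences with mixed observations, in \emph{Proc. ISIT} (2013).
\bibitem{elias} P. Elias, Error-free coding, Trans. IRE Prof. Group Inf. Theory \textbf{4}, 29 (1954).
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{le:screen}}
We start with the idealized test. Call the walk with $\mcN(-\Delta/2,\Delta)$ steps the \emph{null} walk, and the one with $\mcN(\Delta/2,\Delta)$ steps the \emph{alternative} walk. Let $-O$ be the position of the null walk at time $\nu$. Wald's identity gives $\EE O=\Delta\,\EE\nu/2$. The likelihood ratio between the two walks is the exponential of the current position. Hence, the alternative walk stays positive forever with probability
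\[\rho:=1-\EE e^{-O}\ge\EE O-\tfrac12\EE O^2.\]

The mean excess of an $\mcN(\Delta/2,\Delta)$ variable over any non-negative level is at most $2\sqrt\Delta$. Thus $\EE[O-x]_+\le2\sqrt\Delta\Pr(O>x)$ for $x\ge0$. Integrating over $x$ gives $\EE O^2\le4\sqrt\Delta\,\EE O$. It follows that $\rho>0$, and that step \emph{s1)} uses at most
\begin{equation}\label{eq:cost1}
\sum_{i=1}^R\frac{B}{m_i}\le\frac{B\Delta\,\EE\nu}{u^2}\le\frac{2\rho B}{(1-2\sqrt\Delta)u^2}
\end{equation}
evaluations.

We next compare the scores with these walks. Let $\xi_k^i$ be $z_k$ times the indicator that $k$ is live at the start of round $i$, minus the mean of this product. Its fourth moment is bounded by an absolute constant. It depends only on the subarray obtained by varying the first $i-1$ coordinates of $k$. Therefore, the variables $\xi^i$ on a line along axis $i$ are independent and identically distributed.

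While $k$ is live, its score increment in round $i$ is
\[\frac{\Delta}{u}\big(z_k+O(1)\big)-\frac\Delta2+\frac\Delta u\sum_{l\ne k}\xi_l^i\]
where $l$ runs over the line through $k$ along axis $i$. The last sum depends only on entries that differ from $k$ in coordinate $i$ and agree with it in all later coordinates. These sums are thus independent across rounds, and independent of $z_k$.

We claim that $\mathrm{Var}\,\xi^i\to\pi_i$ as $u\to\infty$, for $i\le R+1$. This is clear for $i=1$. Suppose it holds up to round $i\le R$. By Lyapunov's central limit theorem, the last term of each of the first $i$ increments converges in law to $\mcN(0,\Delta)$. For fixed $z_k$, the scores thus converge to the null walk, and the probability of surviving round $i$ tends to $\pi_{i+1}$. Dominated convergence proves the claim for $i+1$. The same argument shows that the scores converge to the alternative walk when $|z_k-u|\le1$.

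Given $\Delta$ and $\epsilon$, choose $R$ so that $\pi_{R+1}\le\epsilon^2$ and the alternative walk survives $R$ steps with probability at most $\rho+\epsilon$. For large $u$, we have $\mathrm{Var}\,\xi^{R+1}\le2\epsilon^2$. By the fourth-moment bound, a segment of length $m$ has centered sum at least $u/2$ with probability at most $C(m^2\epsilon^4+m)/u^4$. Summing over all dyadic segments, step \emph{s2)} uses $1+O(\epsilon^2)+o(1)$ evaluations per line on average. This is at most $C\epsilon B/u^2$ per block.

A live entry with $z_k\ge u-1$ is missed in \emph{s2)} only if the variables $\xi^{R+1}$ of the other members of one of its segments sum to at most $-u/3$. By Chebyshev's inequality, this has probability at most
\[2m_{R+1}\cdot2\epsilon^2\cdot\frac{9}{u^2}\le72\epsilon.\]
The selection probability is therefore within $C\epsilon$ of $\rho$. Choosing first $\Delta$ small in \eqref{eq:cost1}, and then $\epsilon$ small compared to $\delta\rho$, proves the lemma.

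\section{Proof of Lemma~\ref{le:budget}}
\emph{(a)} Given $\mcF_{t-1}$, the increment $x_k^t-x_k^{t-1}$ is a centered Gaussian of variance $\tau_k^t-\tau_k^{t-1}$. Thus, $x_k^t$ and $L_k^t$ are martingales. Optional stopping yields
\[\EE\,\psi(L_k^{\sigma_k})=-\EE\ln L_k^{\sigma_k}=\frac{\mu^2}{2}\EE\,\tau_k^{\sigma_k}.\]
Sum over $k$ and use $\sum_k\tau_k^{\sigma_k}\le\sum_k\tau_k^T=T$.

\emph{(b)} Take $\mu=b/\sqrt s$. Stop entry $k$ when the event first occurs, or at time $T$ otherwise. On the event, $L_k\ge e^{b^2/2}$. Since $\psi$ is non-negative and increasing on $[1,\infty)$, the claim follows from \eqref{eq:budget}. The argument is the same for a column of $\pm\bF$.

\emph{(c)} Take $\mu=u$ and condition on the history at time $\sigma_k(s)$. Then $z_k\sim\mcN(x,1-\tau)$ with $\tau\le s$. Completing the square gives
\[-\frac{(z-x)^2}{2(1-\tau)}\le-u(z-x)+\frac{u^2(1-\tau)}{2}.\]
Substituting $z=u+y/u$, the conditional density of $y_k$ is at most
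\[L_k^{\sigma_k(s)}\,\frac{qe^{-y}}{\sqrt{1-s}}.\]
Membership in $\mcE(s)$ is known at that time. Moreover, $L\le(1+\eta)\psi(L)+C_\eta$ for all $L>0$. Summing over $k\in\mcE(s)$, and using \eqref{eq:budget} and $|\mcE(s)|\le T/s$, proves \eqref{eq:intensity}.

\section{Proof of Theorem~\ref{th:anyM}}\label{app:anyM}
\emph{(a)} Let the solver also evaluate its output. Then $\bz^\top\bp=(\bx^{T+1})^\top\bp\le\max_kx_k^{T+1}$. Apply Lemma~\ref{le:budget}(b) with $s=1$ and $b=u$.

\emph{(b)} We may assume $qTu^2/2\le1$. Set $s=1/u$ and let $\mcA$ be the complement of $\mcE(s)$. By Lemma~\ref{le:budget}(b) with $b=2u$, w.h.p.\ $x_k^T\le2u\sqrt s=o(u)$ for all $k\in\mcA$. Given $\mcF_T$, the standard deviation of $\bz^\top\bp_\mcA$ is at most $\|\bp_\mcA\|_1$. Hence, w.h.p.
\begin{equation}\label{eq:unexposed}
\bz^\top\bp_\mcA\le0.99\,u\,\|\bp_\mcA\|_1.
\end{equation}
In that case, $\bz^\top\bp\ge u$ requires some $k\in\mcE(s)$ with $y_k\ge0$. By \eqref{eq:intensity}, this has probability at most $K(s)=qTu^2/2+o(1)$.

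\emph{(c)} Apply Lemma~\ref{le:screen} with accuracy $\delta'$, and process
\begin{equation}\label{eq:blocks}
\left\lfloor\frac{Tu^2}{(2+2\delta')\rho B}\right\rfloor
\end{equation}
blocks. They contain $O(Tu^2)$ entries, so they fit in the LP. Blocks are independent, and each uses at most $(R+2)B=u^{O(1)}$ evaluations. By Chebyshev's inequality, the budget $T$ is respected w.h.p.

Selection depends on $\bz$ alone. For fixed $Y$, a block contains a selected entry with $0\le y_k\le Y$ and a non-positive row of $\bF$ with probability at least
\[(1-\delta'-o(1))\,2^{-M}\rho Bq\,(1-e^{-Y})-O(B^2q^2).\]
One such entry suffices to reach level $u$. Use the independence of blocks, and let $\delta'\to0$ and $Y\to\infty$ slowly.

\section{Three Gaussian Lemmas}
We use Gordon's comparison inequality~\cite{gordon} in the form given in~\cite{toh}. Let $\bX\in\RR^{I\times M}$, $\bgamma\in\RR^I$, and $\bh\in\RR^M$ have independent standard normal entries. For compact sets of unit vectors $\mcA\subset\RR^I$ and $\mcB\subset\RR^M$, and any real $b$,
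\begin{align}\label{eq:gordon}
&\Pr\Big(\min_{\bp\in\mcA}\max_{\blambda\in\mcB}\bp^\top\bX\blambda<b\Big)\nonumber\\
&\qquad\le2\Pr\Big(\min_{\bp\in\mcA}\bgamma^\top\bp+\max_{\blambda\in\mcB}\bh^\top\blambda\le b\Big).
\end{align}
We also use Gaussian concentration for Lipschitz functions, and Chevet's inequality~\cite{vershynin}. The latter gives $\EE\sup_{\mcA}\|\bX^\top\bp\|_2\le C(\sqrt M+\EE\sup_{\mcA}\bgamma^\top\bp)$ for any subset $\mcA$ of the unit ball.

For a standard normal $\gamma$ and $\alpha>0$, integrating first over $y$ shows that
\begin{equation}\label{eq:J}
J(\alpha):=\int\EE[\gamma+\alpha y]_+^2\,e^{-y}dy=2\alpha^2e^{1/(2\alpha^2)}.
\end{equation}
The minimum of $J$ is $J(1/\sqrt2)=e$, which is the source of the constant in \eqref{eq:Tstar}. Define the increasing function
\[\chi(y):=\EE\big[\gamma+y/\sqrt2\,\big]_+^2.\]
It satisfies $\int\chi(y)e^{-y}dy=e$ and $[2+y]_+^2\le C\chi(y)$. Since $\EE[|\gamma|-b]_+^2\le e^{-b^2/2}$ for $b\ge0$, it also satisfies $\chi(y)\le e^{-y^2/4}$ for $y\le0$.

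\begin{lemma}\label{le:cone}
Fix $\bar\by\in\RR^I$. Let $\mcC$ be the set of unit vectors $\bp\ge\bzero$ with $\bar\by^\top\bp\ge0$.

(a) For every $\epsilon\in(0,1)$ there is a $c>0$ such that the following holds for all large $M$. If $\sum_i\chi(\bar y_i)\le(1-\epsilon)M/2$, then with probability at least $1-e^{-cM}$, every $\bp\in\mcC$ has $\|[\bX^\top\bp]_+\|_2\ge c\sqrt M$.

(b) The probability that no $\bp\in\mcC$ satisfies $\bX^\top\bp\le\bzero$ is at most $2\Pr(\max_{\bp\in\mcC}\bgamma^\top\bp\le\|[\bh]_+\|_2)$.
\end{lemma}

\begin{proof}
Both claims are trivial if $\mcC$ is empty. Let $\mcB$ be the set of non-negative unit vectors in $\RR^M$. Then $\max_\mcB\bh^\top\blambda\le\|[\bh]_+\|_2$, with equality if $\bh$ has a positive entry.

For (a), every $\bp\in\mcC$ satisfies
\[-\bgamma^\top\bp\le(\bar\by/\sqrt2-\bgamma)^\top\bp\le\big\|[\bar\by/\sqrt2-\bgamma]_+\big\|_2.\]
The right-hand side has mean at most $\sqrt{(1-\epsilon)M/2}$, whereas $\|[\bh]_+\|_2$ has mean at least $\sqrt{M/2-1}$. Both are $1$-Lipschitz, so concentration and \eqref{eq:gordon} prove the claim.

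For (b), suppose no such $\bp$ exists. The compact convex set $\{\bX^\top\bp/\|\bp\|_1:\bp\in\mcC\}$ is then strictly separated from the non-positive orthant. This gives $\min_\mcB\max_\mcC(-\bp^\top\bX\blambda)<0$. Apply \eqref{eq:gordon} to $-\bX^\top$, and use that $\bh$ and $-\bh$ have the same law.
\end{proof}

\begin{lemma}\label{le:width}
Let weights $\omega_i\ge1$ satisfy $\sum_ie^{-3\omega_i}\le\Lambda M$ with $\Lambda\ge e$. Let $\bG\in\RR^{I\times M}$ have independent centered Gaussian columns with covariance at most $\varsigma^2\bI$. With probability at least $1-e^{-M}$, every $\bp$ satisfies
\[\|\bG^\top\bp\|_2\le C\varsigma\Big(\sqrt M\|\bp\|_2+\sqrt{\ln\Lambda}\sum_i\omega_i|p_i|\Big).\]
\end{lemma}

\begin{proof}
By homogeneity, it suffices to consider the set $\mcA$ where $\|\bp\|_2\le1$ and $\sum_i\omega_i|p_i|\le\sqrt{M/\ln\Lambda}$. Put $b_i=4\omega_i\sqrt{\ln\Lambda}$. On $\mcA$,
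\[\bgamma^\top\bp\le4\sqrt M+\Big(\sum_i[|\gamma_i|-b_i]_+^2\Big)^{1/2}.\]
Since $e^{-b_i^2/2}\le e^{-3\omega_i}/\Lambda$, we get $\EE\sup_\mcA\bgamma^\top\bp\le5\sqrt M$. By Jensen's inequality, adding an independent Gaussian to raise the covariance to $\varsigma^2\bI$ can only increase $\EE\sup_\mcA\|\bG^\top\bp\|_2$. Chevet's inequality bounds this mean by $C\varsigma\sqrt M$, and concentration completes the proof.
\end{proof}

The last lemma is a matrix form of the variance completion commonly used in martingale central limit theorems.

\begin{lemma}\label{le:complete}
In a given filtration, let $\bg_t\sim\mcN(\bzero,\bI_M)$ be adapted and independent of the past, and let $\bw_t\in\RR^I$ be predictable, for $t=1:N$. Put $\bQ=\sum_t\bw_t\bw_t^\top$ and fix $\varsigma>0$. On an extended probability space, there is a matrix $\bX$ with independent $\mcN(0,\varsigma^2)$ entries such that, on the event $\bQ\preceq\varsigma^2\bI$,
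\begin{equation}\label{eq:complete}
\sum_t\bw_t\bg_t^\top=\bX-(\varsigma^2\bI-\bQ)^{1/2}\bG.
\end{equation}
Here $\bG$ is a standard Gaussian matrix independent of the filtration.
\end{lemma}

\begin{proof}
Set $\bw_t$ to zero from the first time at which the partial sum defining $\bQ$ would violate the bound. This rule is predictable and changes nothing on the stated event. Define $\bX$ by \eqref{eq:complete} for the modified sequence. For any fixed $\mathbf{A}\in\RR^{I\times M}$,
\[\exp\Big(\sum_{j\le t}\big(\mathrm{i}\,\bw_j^\top\mathbf{A}\bg_j+\tfrac12\|\mathbf{A}^\top\bw_j\|_2^2\big)\Big)\]
is a bounded martingale with mean one. Averaging first over $\bG$ then shows that the characteristic function of $\bX$ at $\mathbf{A}$ equals $\exp(-\varsigma^2\|\mathbf{A}\|_F^2/2)$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}(a)}
We may assume $T\le T^*$. Let the solver evaluate its output, and rename $T+1$ as $T$. This changes $T/T^*$ by $o(1)$, and $T\le e^{u^2/2+o(u^2)}$. Fix $\epsilon\in(0,1/4)$, on which constants may depend. Set
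\[s_0:=\frac{1}{u\sqrt{\ln(Mu)}},\qquad s_1:=(Mu)^{-4}.\]
Assumption~\ref{as:regime} gives $s_0u^2\to\infty$, $s_0\ln(Mu)\to0$, and $1/s_1=e^{o(u^2)}$. Lemma~\ref{le:budget}(c) then gives
\begin{equation}\label{eq:K}
K(s_0)\le\Big(\frac{T}{T^*}+o(1)\Big)\frac{M}{2e},\qquad K(s_1)\le\frac{CM}{s_1}.
\end{equation}
Call entry $k$ \emph{high} if $z_k\ge0.99u$, that is, if $y_k\ge-0.01u^2$. Let $\mcH_0\subseteq\mcH_1$ be the sets of high entries in $\mcE(s_0)$ and $\mcE(s_1)$, respectively. By \eqref{eq:intensity}, w.h.p.\ $|\mcH_1|\le e^{0.011u^2}$ and $y_k\le u^2-1$ on $\mcH_1$.

\emph{Step 1: High entries do not share their early measurements.} Let $\delta_0:=e^{-0.012u^2}$. We claim that w.h.p.
\begin{equation}\label{eq:orth}
\big|\Pi_{kl}^{\sigma_l(s)}\big|\le\delta_0\quad\text{for }k\ne l\in\mcH_1,~s\in\{s_0,s_1\}.
\end{equation}
By Lemma~\ref{le:budget}(b) with $b=2u$, w.h.p.\ $x_l^t\le0.01u$ whenever $\tau_l^t\le s_0$. Fix $s$. Call a pair $k\ne l$ \emph{suspect} if $l\in\mcE(s_1)$ and, at time $t=\sigma_l(s)$, we have $|\Pi_{kl}^t|>\delta_0$ and $x_l^t\le0.01u$. This property is known at time $t$. It suffices to show that the expected number of suspect pairs of high entries is $o(1)$. There are two cases.

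Suppose first that $x_k^t<u/2$. Given $\mcF_t$, the sum $z_k+z_l$ has mean at most $0.51u$ and variance at most $2$. Both entries are then high with probability at most $e^{-(1.47u)^2/4}\le e^{-0.54u^2}$. Since $\sum_k(\Pi_{kl}^t)^2\le1$, the number of suspect pairs is at most $T/(s_1\delta_0^2)\le e^{0.524u^2+o(u^2)}$. This case contributes $o(1)$.

Suppose next that $x_k^t\ge u/2$. By Lemma~\ref{le:budget}(b), the expected number of entries $k$ for which this ever happens is at most $e^{3u^2/8+o(u^2)}$. Each $k$ belongs to at most $20/\delta_0^4$ suspect pairs $(k,l)$. To see this, let $t_i$ be the first time at which $\tau_k\ge i\delta_0^2/4$, for integers $0\le i\le4/\delta_0^2$. Every $t$ has a checkpoint $t_i\le t$ with $\tau_k^t-\tau_k^{t_i}\le\delta_0^2/4$. By Cauchy--Schwarz, $|\Pi_{kl}^t-\Pi_{kl}^{t_i}|\le\delta_0/2$ for all $l$. At each checkpoint, at most $4/\delta_0^2$ entries $l$ have $|\Pi_{kl}^{t_i}|\ge\delta_0/2$, which gives the bound.

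Given $\mcF_t$, entry $l$ of a suspect pair is high with probability at most $e^{-0.48u^2}$. The second case thus contributes at most $e^{(0.375+0.048-0.48+o(1))u^2}=o(1)$. This proves \eqref{eq:orth}. Note that $|\mcH_1|\delta_0\le s_0/2$ w.h.p.

\emph{Step 2: Splitting the rows of $\bF$.} Extend $\bv_1,\ldots,\bv_T$ to an orthonormal basis of $\RR^N$ by a rule determined by $\mcF_T$. Let $\bg_t:=\bF^\top\bv_t$. The $k$-th row of $\bF$ is
\[\ba_k=\sum_{t=1}^Nv_{t,k}\,\bg_t.\]
Its \emph{early} part is the sum over $t\le\sigma_k(s_1)$, and its \emph{middle} part is the sum over $\sigma_k(s_1)<t\le\sigma_k(s_0)$. Let $\mcA$ and $\mcB$ now denote the complements of $\mcE(s_0)$ and $\mcE(s_1)$. The following hold w.h.p.

\emph{e1)} Every early part has norm at most $2u\sqrt{Ms_1}\le1/M$. This is Lemma~\ref{le:budget}(b) with $b=2u$, applied to each column of $\pm\bF$.

\emph{e2)} Every $k\in\mcE(s_1)$ has $\|\ba_k\|_2\le\sqrt M+3u$. Indeed, at time $\sigma_k(s_1)$, the rest of $\ba_k$ is a centered Gaussian with covariance at most $\bI$. Its norm exceeds $\sqrt M+2u$ with probability at most $e^{-2u^2}$, and $|\mcE(s_1)|\le T/s_1$.

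\emph{e3)} The output $\bp$ satisfies \eqref{eq:unexposed}, by the same argument as before.

\emph{e4)} The output satisfies
\[\|\bF^\top\bp_\mcB\|_2\le\|\bp_\mcB\|_1/M+2\sqrt M\,\|\bp_\mcB\|_2.\]
Given $\mcF_T$, the mean of $\bF^\top\bp_\mcB$ is a combination of early parts, and its covariance is at most $\|\bp_\mcB\|_2^2\bI$.

\emph{Step 3: Counting high entries.} Give entry $k$ the \emph{label} $\bar y_k:=\epsilon\lceil y_k/\epsilon\rceil$. By \eqref{eq:intensity} and \eqref{eq:K},
\[\EE\sum_{k\in\mcH_0}\chi(\bar y_k)\le e^\epsilon\Big(\frac{T}{T^*}+o(1)\Big)\frac M2.\]
Hence, except with probability $\frac{e^\epsilon}{1-2\epsilon}\frac{T}{T^*}+o(1)$,
\begin{equation}\label{eq:good}
\sum_{k\in\mcH_0}\chi(\bar y_k)\le(1-2\epsilon)M/2.
\end{equation}

The expected number of members of $\mcE(s)$ with label $\ell\in\epsilon\mathbb{Z}$ is at most $K(s)e^{|\ell|}$. Choose $Y=Y(\epsilon)$ so that
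\[\sum_{\ell<-Y}e^{-|\ell|}\le\epsilon,\qquad\sum_{\ell<-Y}e^{2|\ell|}\chi(\ell)\le\epsilon/4.\]
By Markov's inequality, except with probability $\epsilon$, the set $\mcH_0$ has at most $Me^{2|\ell|}$ members of each label $\ell<-Y$. Likewise, w.h.p.\ $\mcH_1$ has at most $s_1^{-2}Me^{2|\ell|}$ members of each label $\ell$.

A \emph{profile} is a list of non-negative integers $n_\ell$, indexed by labels $|\ell|\le u^2$, such that $n_\ell=\lfloor Me^{2|\ell|}\rfloor$ for $\ell<-Y$ and
\[\sum_{\ell\ge-Y}n_\ell\,\chi(\ell)\le(1-2\epsilon)M/2.\]
The last condition leaves $O(\sqrt M)$ labels $\ell\ge-Y$ with possibly nonzero $n_\ell$, and their counts sum to $O(M)$. There are thus $e^{o(M)}$ profiles. On the events above, some profile dominates the label counts of $\mcH_0$.

\emph{Step 4: Coupling with Gaussian matrices.} We now enlarge the filtration by revealing all of $\bz$ at time zero. Given $\bz$, the solver is a deterministic adaptive procedure on $\bF$ alone. Hence, $\bg_t$ is still standard Gaussian and independent of the past. All labels are now known from the start. For $\bp\ge\bzero$, define
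\[W(\bp):=\sqrt M\,\|\bp\|_2+\sum_{k\in\mcH_0}(1+|y_k|)\,p_k.\]

Consider the middle parts first. Create $\lfloor s_1^{-2}Me^{2|\ell|}\rfloor$ \emph{slots} for each label $|\ell|\le u^2$. At time $\sigma_k(s_1)$, place $k\in\mcH_1$ in the first free slot of its label, breaking ties by index. The component of $\bw_t$ at that slot is $v_{t,k}$ for $\sigma_k(s_1)<t\le\sigma_k(s_0)$, and all other components are zero. This sequence is predictable.

The diagonal entries of $\bQ$ are at most $s_0$. Each off-diagonal entry is either zero or a difference of two quantities bounded in \eqref{eq:orth}. Thus, $\bQ\preceq2s_0\bI$ w.h.p. Apply Lemma~\ref{le:complete} with $\varsigma^2=2s_0$. Then apply Lemma~\ref{le:width} to both terms on the right of \eqref{eq:complete}, the second one conditionally on the data. Use weights $1+|\ell|$ and $\Lambda=Cs_1^{-2}$. Because $s_0\ln\Lambda\to0$, w.h.p.\ the middle parts $\ba_k^{\mathrm{mid}}$ satisfy
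\begin{equation}\label{eq:middle}
\Big\|\sum_{k\in\mcH_0}p_k\,\ba_k^{\mathrm{mid}}\Big\|_2\le o(1)\,W(\bp)\quad\text{for all }\bp\ge\bzero.
\end{equation}

We turn to the remaining parts. Rank the members of $\mcE(s_1)$ by $\sigma_k(s_1)$, breaking ties by index, and put $r:=\lfloor M/u^{5/2}\rfloor$. A \emph{template} is a profile together with a set of at most $r$ ranks. Templates are deterministic objects, and their number is at most
\[e^{o(M)}(1+T/s_1)^r=e^{o(M)}.\]

Fix a template. Create $n_\ell$ slots of each label $\ell$, and fill them with the members of $\mcH_0$ at the times $\sigma_k(s_0)$, as before. For each chosen rank, create one more slot of label $0$, to be filled by the entry of that rank at time $\sigma_k(s_1)$. Once a slot is filled by entry $k$, its component of $\bw_t$ equals $v_{t,k}$ at all later times $t\le N$. This sequence is again predictable. The sum of $\chi$ over the labels of all slots is at most
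\[(1-2\epsilon)M/2+\epsilon M/4+r/2\le(1-\epsilon)M/2.\]

Apply Lemma~\ref{le:complete} with $\varsigma=1+\sqrt{3s_0}$, and Lemma~\ref{le:cone}(a) to $\bX/\varsigma$. Conditionally on the data, apply Lemma~\ref{le:width} to the filled rows of $(\varsigma^2\bI-\bQ)^{1/2}\bG$, with weights $1+|\ell|$ and $\Lambda=C$. Each conclusion fails with probability at most $e^{-cM}$. Therefore, w.h.p.\ both hold for all templates at once.

Now take any $\mcD\subseteq\mcE(s_1)\setminus\mcH_0$ with $|\mcD|\le r$. Use the template formed by the ranks of $\mcD$ and by a profile dominating $\mcH_0$. The vectors $(v_{t,k})_{t=1}^N$ are orthonormal over $k$. The weight sequence of each filled slot is one of these vectors with an initial segment removed.

For $\mcH_0$, the removed segments have a Gram matrix of norm at most $2s_0$, by \eqref{eq:orth}. For $\mcD$, their squared norms sum to at most $rs_1\le s_0$. The weight matrix of the filled slots thus has all singular values within $\sqrt{3s_0}$ of one. Hence $\bQ\preceq\varsigma^2\bI$, and $\varsigma^2\bI-\bQ$ has norm $o(1)$ on the filled slots. The last term of \eqref{eq:complete} therefore contributes $o(1)W(\bp)$, where we used $\|\bp_\mcD\|_1\le\sqrt M\|\bp\|_2$.

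Adding back the early parts via \emph{e1)} and the middle parts via \eqref{eq:middle}, we obtain
\begin{equation}\label{eq:key}
\|[\bF^\top\bp]_+\|_2\ge c\sqrt M\,\|\bp\|_2-o(1)\,W(\bp).
\end{equation}
This holds simultaneously for all such $\mcD$, and all $\bp\ge\bzero$ supported on $\mcH_0\cup\mcD$ with $\sum_{k\in\mcH_0}p_ky_k\ge0$.

\emph{Step 5: Level $u$ is not reached.} Assume all the preceding events, and suppose the output reaches level $u$. Rescale it so that $\|\bp\|_2=1$. From $\by^\top\bp\ge0$, \emph{e3)}, and the definition of high entries,
\begin{equation}\label{eq:value}
\sum_{k\in\mcH_0}p_ky_k\ge0.01u^2\sum_{k\notin\mcH_0}p_k\ge0.
\end{equation}
Every real $y$ satisfies $1+|y|\le3[2+y]_+-2y$. Combining this with \eqref{eq:value}, Cauchy--Schwarz, and \eqref{eq:good} gives
\begin{equation}\label{eq:mass}
\sum_{k\in\mcH_0}(1+|y_k|)p_k+0.02u^2\sum_{k\notin\mcH_0}p_k\le C\sqrt M.
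\end{equation}

The output has been evaluated, so $\bp=\bPi^T\bp$ and $p_k\le\sqrt{\tau_k^T}$. Thus $\|\bp_\mcB\|_2^2\le\sqrt{s_1}\,\|\bp\|_1=o(1)$. By \emph{e4)}, $\|\bF^\top\bp_\mcB\|_2=o(\sqrt M)$. We delete this part of $\bp$.

By \eqref{eq:mass}, the part of $\bp$ on $\mcE(s_1)\setminus\mcH_0$ has $\ell_1$ norm at most $C\sqrt M/u^2$. If $M\le u^3$, delete it as well. By \emph{e2)}, this changes $\bp$ by $o(1)$ and $\bF^\top\bp$ by $o(\sqrt M)$ in Euclidean norm.

If $M>u^3$, we sparsify that part by random rounding, as in Maurey's empirical method~\cite{vershynin}. Let $b=u/\sqrt M$. Independently replace each of its entries $p_k<b$ by $b$ with probability $p_k/b$, and by zero otherwise. The expected support size is at most $CM/u^3$. The expected squared changes in $\bp$ and in $\bF^\top\bp$ are at most $C/u$ and $CM/u$, respectively. By Markov's inequality, some outcome meets all three bounds up to a factor of four. Its support has at most $r$ entries for large $u$.

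In either case, we obtain $\bp'\ge\bzero$ supported on $\mcH_0\cup\mcD$ with $|\mcD|\le r$. It agrees with $\bp$ on $\mcH_0$ and satisfies
\begin{gather*}
\|\bp'\|_2=1+o(1),\qquad W(\bp')\le C\sqrt M,\\
\|[\bF^\top\bp']_+\|_2=o(\sqrt M).
\end{gather*}
This contradicts \eqref{eq:key}. The success probability is therefore at most
\[\frac{e^\epsilon}{1-2\epsilon}\cdot\frac{T}{T^*}+\epsilon+o(1).\]
Letting $\epsilon\to0$ proves Theorem~\ref{th:main}(a).

For Remark~\ref{re:tolerance}, note that \eqref{eq:mass} does not use feasibility. It shows that rescaling multiplies the output PMF by at most $C\sqrt M$. A violation of $\zeta$ thus becomes $o(\sqrt M)$, and the contradiction stands.

\section{Proof of Theorem~\ref{th:main}(b)}\label{app:achieve}
For $\alpha,Y>0$, write $p(y,\gamma):=[\gamma+\alpha y]_+$ and define
\[(I_1,I_2,I_3):=\int_{-Y}^Y\EE\big(yp,\,\gamma p,\,p^2\big)\,e^{-y}dy.\]
By \eqref{eq:J}, as $Y\to\infty$ this triple tends to $(J'/2,\,J-\alpha J'/2,\,J)$. We have $J'(\alpha)>0$ for $\alpha>1/\sqrt2$, and $(J,J')\to(e,0)$ as $\alpha\to1/\sqrt2$. We can thus fix $\alpha$ and $Y$ so that
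\begin{equation}\label{eq:I}
I_1>0,\qquad I_2>0,\qquad\frac{I_2^2}{I_3}>\frac{e}{1+\delta/2}.
\end{equation}

Run pooled screening with $T=\lfloor(1+\delta)T^*\rfloor$ and the number of blocks in \eqref{eq:blocks}, for a small accuracy $\delta'$. As in Appendix~\ref{app:anyM}, the blocks fit in the LP and the budget is respected w.h.p. Keep the selected entries with $|y_k|\le Y$. By Lemma~\ref{le:screen}(b), the expected number of them in $dy$ is $(1+O(\delta'))\bar Ke^{-y}dy$, where
\[\bar K:=qTu^2/2=(1+\delta+o(1))\frac{M}{2e}.\]
Selection depends on $\bz$ alone, so the kept rows of $\bF$ form a standard Gaussian matrix given $\bz$.

To apply Lemma~\ref{le:cone}(b), attach an independent standard normal $\gamma_k$ to each kept entry, and set $p_k=p(y_k,\gamma_k)$. The sums $\by^\top\bp$, $\bgamma^\top\bp$, and $\|\bp\|_2^2$ have means $\bar K(I_j+O(\delta'))$ for $j=1,2,3$. Blocks are independent, and the contribution of one block has second moment $O(Bq+B^2q^2)=O(Bq)$. The three sums therefore have variance $O(\bar K)=o(\bar K^2)$.

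For small $\delta'$, condition \eqref{eq:I} now gives w.h.p.
\[\by^\top\bp>0\quad\text{and}\quad\frac{\bgamma^\top\bp}{\|\bp\|_2}\ge(1+c)\sqrt{M/2}.\]
Since $\|[\bh]_+\|_2=(1+o(1))\sqrt{M/2}$ w.h.p., Lemma~\ref{le:cone}(b) shows that w.h.p.\ some PMF on the kept entries reaches level $u$. Step \emph{s3)} finds one.

\section{Proofs of Theorem~\ref{th:shots} and Corollary~\ref{co:error}}
For the lower bound in Theorem~\ref{th:shots}, we may assume that exactly $S$ distinct entries are read. Listed in the order of reading, their coefficients are independent standard normals. Let $\bp''$ be the part of the output on unread entries. Then $(\bz^\top\bp'',\bF^\top\bp'')$ equals $\|\bp''\|_2$ times a further independent standard Gaussian vector. In particular, $\by^\top\bp''\le0$ w.h.p.

Treat $\bp''$ as one extra entry with label $0$ and weight $\|\bp''\|_2$. Give the read entries the labels $y_k$. They satisfy
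\[\EE\sum_k\chi(y_k)\le Sqe=\frac{S}{S^*}\cdot\frac M2.\]
Markov's inequality and Lemma~\ref{le:cone}(a), applied conditionally on the labels, bound the success probability by $S/((1-2\epsilon)S^*)+o(1)$ for every $\epsilon\in(0,1/4)$. For sufficiency, repeat Appendix~\ref{app:achieve} with blocks of one entry, all of them selected, and $\bar K=Sq$.

For Corollary~\ref{co:error}, write $u_N:=\sqrt{2\ln N}$ and fix $\eta\in(0,\sqrt\beta)$. By Theorem~\ref{th:anyM}(a), the cost attained with $N^\beta$ evaluations is w.h.p.\ above $-(\sqrt\beta+\eta)u_N$.

Conversely, append independent constraints if needed so that $M\to\infty$ and $M\le N^{o(1)}$. This only shrinks the feasible set. At level $(\sqrt\beta-\eta)u_N$ we have $S^*=o(N^\beta)$, so Theorem~\ref{th:shots} shows that reading $\lfloor N^\beta\rfloor$ entries reaches this level w.h.p.

Finally, take $\beta=1$ in the last statement, and note that $\max_kz_k\le u_N$ w.h.p. This gives $P^*=-(1+o(1))u_N$ w.h.p. Letting $\eta\to0$ completes the proof.

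\end{document}
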